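# Implicit variables without artificial local minimizers: a universal reformulation of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible sets are often described with variables that the objective function ignores. Optimizing over these implicit variables is known to create local minimizers and stationary points which the original problem does not have. We show that this defect can be repaired at polynomial cost. Consider any polynomial system with implicit variables which describes a closed set and satisfies the standard inner semicompactness assumption. We construct, in polynomial time, a system of quadratic and complementarity constraints that describes the same set and creates no artificial local minimizers, B-stationary points, or S-stationary points. This holds for every objective function, all side constraints, and every choice of the new implicit variables. Neither convexity nor a constraint qualification is needed. Geometrically, the projection of a compact real algebraic set is always the image of a compact set of polynomial description size under an open projection.

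**MSC:** 14P10, 49J53, 90C30, 90C33, 90C60

## 1 Introduction

Many feasible sets are most easily written down as projections. Following Mehlitz [12], we consider

$$\min_z\{f(z)\mid z\in M\cap\operatorname{dom}K\},\tag{P}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable, $M\subset\mathbb R^n$ is closed, and $K\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. The elements of $K(z)$ are called *implicit variables*. Usually only the graph of $K$ has a convenient description, so one solves

$$\min_{z,\lambda}\{f(z)\mid z\in M,\ (z,\lambda)\in\operatorname{gph}K\}.\tag{Q}$$

The global minimizers of the two problems correspond to each other, but their local minimizers do not. For instance, the cardinality constraint $\|z\|_0\le\kappa$ is modeled in [6] by

$$K(z)=\{\lambda\in[0,1]^n\mid \textstyle\sum_i\lambda_i\ge n-\kappa,\ z_i\lambda_i=0\ \ \forall i\}.\tag{1.1}$$

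If $0\in M$, then $z=0$ together with $\lambda=(1,\dots,1)$ is a local minimizer of (Q), whatever $f$ is.

Benko and Mehlitz [3] and Mehlitz [12] showed how widespread this phenomenon is. To infer local minimality or B-stationarity for (P), one generally has to verify it in (Q) for *all* $\lambda\in K(z)$. For S-stationarity, even that is insufficient [12, Section 5.1]. They therefore advise against using (Q).

This leaves open whether the drawbacks result from unfortunate choices of $K$ or are the price of any concise description of $\operatorname{dom}K$. The question concerns size. For polynomial data, quantifier elimination removes $\lambda$ altogether. However, deciding $z\in\operatorname{dom}K$ is NP-hard, so this cannot be done efficiently unless $\mathrm P=\mathrm{NP}$.

We answer the question for arbitrary polynomial data. Suppose that $\operatorname{dom}K$ is closed and that $K$ is inner semicompact, the latter being the standing assumption of [12]. Theorem 4.1 computes in polynomial time a description of a mapping $K^\sharp$ with $\operatorname{dom}K^\sharp=\operatorname{dom}K$ which is continuous on its domain and satisfies

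$$\operatorname{dom}DK^\sharp(z,\mu)=T_{\operatorname{dom}K}(z)\qquad\forall(z,\mu)\in\operatorname{gph}K^\sharp.$$

With $K^\sharp$ in place of $K$, problem (Q) has no artificial local minimizers, B-stationary points, or S-stationary points, for any $f$ and $M$. The result is structural. We make no claim about M-stationarity or numerical performance.

An element of $K^\sharp(z)$ stores a list of weighted points $(x,\lambda)\in\operatorname{gph}K$ which approximate $z$ with rapidly increasing accuracy, the last one having $x=z$. If the last point cannot follow a perturbation of $z$, it is left behind and a new point is appended with a small weight. The difficulty is to keep the list short while the graph stays closed. We show that a point can get stuck only at distances which are comparable, up to fixed powers, to values of a finite-valued algebraic function of $z$. As $z$ has $n$ coordinates, at most $n$ such values can be widely separated.

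We next relate this to earlier work. Dempe and Dutta [7] exhibited artificial local minimizers in the Karush–Kuhn–Tucker reformulation of bilevel problems, and Dempe and Mehlitz [8] treated duality-based reformulations. Levin, Kileel, and Boumal [11] proved that a smooth parametrization preserves local minimizers for all objectives precisely when it is open. They also showed that it can preserve first-order stationarity only where the tangent cone is a subspace. These works analyze given reformulations or special families of them. We are not aware of an earlier general construction of polynomial size.

The closest construction we know is the fibered join of Basu and Zell [2]. It also stores weighted copies of the projected variables, and it preserves low-dimensional homology, but its projection need not be open. We further borrow the deformation by pure powers from the critical point method [1] and the use of rapidly decreasing sequences as generic points [4, 10]. Lemma 4.3 is a relative of Łojasiewicz's gradient inequality and Whitney's condition (b). Our count of scales is an elementary form of Abhyankar's inequality for valuations.

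Section 2 collects the tools we need, and Section 3 states the assumption on $K$ together with examples. The main theorem is proved in Section 4. Its consequences are drawn in Section 5, and Section 6 lists open questions.

## 2 Notation and preliminaries

### 2.1 Basic notation

We use the Euclidean norm $\|\cdot\|$. The size of the input is denoted by $s\ge2$, and $\operatorname{poly}(s)$ stands for a polynomial bound that does not depend on the instance. We use three terms.

- A positive integer is *moderate* if it is at most $2^{\operatorname{poly}(s)}$.
- A polynomial is *short* if it can be computed from its variables and the constant $1$ by $\operatorname{poly}(s)$ additions, subtractions, and multiplications.
- A set is *short* if it is defined by sign conditions on short polynomials, using a prenex formula with $\operatorname{poly}(s)$ variables and at most three quantifier blocks.

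A short polynomial has moderate degree and integer coefficients of moderate bit length. Its partial derivatives are short, and so are its real and imaginary parts at complex arguments. By repeated squaring, $t^E$ is short whenever $E$ is moderate.

### 2.2 Variational analysis

For a closed set $\Omega$ and $y\in\Omega$, we denote the tangent, regular normal, and limiting normal cones by $T_\Omega(y)$, $\widehat N_\Omega(y)$, and $N_\Omega(y)$. The cone $\widehat N_\Omega(y)\subset N_\Omega(y)$ is the polar of $T_\Omega(y)$. We need three facts.

- **(V1)** Each limiting normal at $y$ is a limit of proximal normals at points converging to $y$ [13, Exercise 6.18].
- **(V2)** For $C:=T_\Omega(y)$ and $d\in C$, we have $N_C(d)\subset N_\Omega(y)$ [13, Proposition 6.27].
- **(V3)** If $\Omega$ is semialgebraic and $d\in T_\Omega(y)$, then $\operatorname{dist}(y+\sigma d,\Omega)/\sigma\to0$ as $\sigma\downarrow0$. Indeed, this bounded semialgebraic function has a limit, and its lower limit is $0$.

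The graphical derivative and the regular coderivative of $K$ at $(z,\lambda)\in\operatorname{gph}K$ are given by

$$\operatorname{gph}DK(z,\lambda):=T_{\operatorname{gph}K}(z,\lambda),\qquad \widehat D^*K(z,\lambda)(\eta):=\{\xi\mid(\xi,-\eta)\in\widehat N_{\operatorname{gph}K}(z,\lambda)\}.$$

The mapping $K$ is *inner semicompact* at $\bar z\in\operatorname{dom}K$ with respect to (w.r.t.) its domain if each sequence $z_j\to\bar z$ in $\operatorname{dom}K$ admits points $\lambda_j\in K(z_j)$ with a bounded subsequence. A mapping with closed graph is *continuous on its domain* if, for each $(\bar z,\bar\lambda)\in\operatorname{gph}K$ and each such sequence, one can achieve $\lambda_j\to\bar\lambda$.

As in [12], a feasible point $z$ of (P) is *implicitly B-stationary* if $f'(z)d\ge0$ for all $d\in T_M(z)\cap T_{\operatorname{dom}K}(z)$. It is *implicitly S-stationary* if $-\nabla f(z)\in\widehat N_M(z)+\widehat N_{\operatorname{dom}K}(z)$. The corresponding conditions for (Q) are *explicit B-* and *S-stationarity w.r.t. $\lambda\in K(z)$*. They arise by replacing $T_{\operatorname{dom}K}(z)$ with $\operatorname{dom}DK(z,\lambda)$ and $\widehat N_{\operatorname{dom}K}(z)$ with $\widehat D^*K(z,\lambda)(0)$.

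### 2.3 Preliminary results

We use quantifier elimination in the following form [1, Theorem 14.16]. Consider a formula with $\ell$ free variables and quantifier blocks of sizes $k_1,\dots,k_r$. Let its polynomials have degree at most $d\ge2$ and integer coefficients of bit length at most $\tau$. Then it is equivalent to a quantifier-free formula with degrees at most $d^{O(k_1)\cdots O(k_r)}$ and bit lengths at most $\tau d^{O(\ell)O(k_1)\cdots O(k_r)}$. For a short set, both bounds are moderate.

For $E\in\mathbb N$ and $\varepsilon\in(0,1)$, define the *cusp*

$$C_r(E,\varepsilon):=\{t\in\mathbb R^r\mid 0<t_1\le\varepsilon,\ \ 0<t_{j+1}\le t_j^E\ \ \forall j<r\}.$$

It has nonempty interior.

**Lemma 2.1.** *Let $U$ be a short set. In each of the following situations, there is a moderate $E$ with the stated property, and every larger $E$ has it too.*

*(a) If $U\subset\mathbb R^r$, then $C_r(E,2^{-E})$ is contained in $U$ or disjoint from it.*

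*(b) If $U\subset\mathbb R^n\times\mathbb R^2$, then for each $z$ there is $\varepsilon\in(0,1)$ such that $C_2(E,\varepsilon)$ is contained in the fiber $U_z$ or disjoint from it.*

*(c) Let $U\subset\mathbb R^2$, and suppose that, for each $t\in(0,1)$, we have $(t,\rho)\in U$ for all sufficiently small $\rho>0$. Then $(t,t^E)\in U$ for all $t\in(0,2^{-E}]$.*

*Proof.* For (a), describe $U$ without quantifiers. Choose a moderate $E$ such that each polynomial involved has degree less than $E$ and the absolute values of its integer coefficients sum to less than $2^E$.

Take such a polynomial, not identically zero. Order its exponent vectors lexicographically with the last coordinate most significant. Let $\alpha$ be the smallest one, $\beta$ another one, and $j$ the last index where they differ. On the cusp, $t^\beta/t^\alpha\le t_1$ if $j=1$, and $t^\beta/t^\alpha\le t_jt_{j-1}^{1-E}\le t_1$ otherwise. So the monomial $t^\alpha$ determines the sign of the polynomial on the whole cusp, which proves (a).

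For (b), eliminate the quantifiers and then fix $z$. The degree bound is unchanged, and the same argument applies once $\varepsilon$ is small relative to the coefficients. In (c), the set $U$ meets every cusp, so the claim follows from (a). ∎

The lemma will be applied a fixed number of times. Each time, we can take $E=2^{s^C}$ with an absolute constant $C$. Our algorithm therefore never carries out a quantifier elimination.

We also use the following classical facts.

- If $\bar y$ lies in the closure of a semialgebraic set, there is an analytic curve $y\colon(-1,1)\to\mathbb R^r$ with $y(0)=\bar y$ which maps $(0,1)$ into the set [5, Proposition 8.1.13].
- A bounded algebraic subset of $\mathbb C^r$ is finite.
- The projection of a complex algebraic set to $\mathbb C$ is finite or cofinite (Chevalley's theorem).
- An isolated zero of a holomorphic map $\mathbb C^r\to\mathbb C^r$ persists under holomorphic perturbations that are uniformly small near it [9, Section 5.2].

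## 3 Motivating examples

We work under the following assumption.

**Assumption 3.1.** *The graph of $K$ is given by polynomial equations and nonstrict inequalities of degree at most two with integer coefficients. This system has bit length at most $s$, and $n,m\le s$. The set $\operatorname{dom}K$ is closed, and $K$ is inner semicompact w.r.t. $\operatorname{dom}K$ at each of its points.*

The degree bound is no restriction, because intermediate products can be added as implicit variables. The last two requirements hold whenever $K$ is locally bounded on $\mathbb R^n$.

### 3.1 Combinatorial constraints

The mapping (1.1) satisfies Assumption 3.1. So does any polynomial model with bounded implicit variables, including binary variables and complementarity conditions. An example is the set of outputs which a ReLU network with bounded weights can produce on a fixed rational data set.

### 3.2 Factorized models

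For a tensor $z$ of order three, let $K(z)$ be the set of factorizations $z=\sum_{j=1}^r a_j\otimes b_j\otimes c_j$ into nonnegative vectors. Each summand has norm at most $\|z\|$, so all factors can be rescaled to have norm at most $\|z\|^{1/3}$. Hence Assumption 3.1 holds, although the images of $K$ are unbounded and nonconvex in general. If $0\in M$, the zero tensor is explicitly B-stationary w.r.t. the zero factors for every $f$.

### 3.3 Conic bilevel optimization

Let $\mathcal C$ be a product of nonnegative orthants, second-order cones, and semidefinite cones. For $z=(z_1,z_2)$, consider the lower-level problem $\min_{z_2}\{g(z)\mid-G(z)\in\mathcal C\}$ with continuously differentiable data. Let $g$ be convex and $G$ be $\mathcal C$-convex in $z_2$, and let Slater's condition hold whenever the problem is feasible. Then $z_2$ is optimal if and only if some unit vector $(\lambda_0,\lambda)\in\mathbb R_+\times\mathcal C$ satisfies

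$$\lambda_0\nabla_{z_2}g(z)+G'_{z_2}(z)^*\lambda=0,\qquad -G(z)\in\mathcal C,\qquad\langle\lambda,G(z)\rangle=0.$$

Write semidefinite matrices as $LL^\top$. The system then defines a mapping $K\circ\Phi$, where $\Phi:=(G,\nabla_{z_2}g,G'_{z_2})$ is continuous and $K$ is locally bounded and satisfies Assumption 3.1.

## 4 Construction and analysis of the reformulation

**Theorem 4.1.** *There is a polynomial-time algorithm which receives a system satisfying Assumption 3.1 and returns a system of quadratic equations, linear inequalities, and linear complementarity conditions. The returned system describes the graph of a mapping $K^\sharp\colon\mathbb R^n\rightrightarrows\mathbb R^{m^\sharp}$ with the following properties.*

*(a) We have $\operatorname{dom}K^\sharp=\operatorname{dom}K$, and the range of $K^\sharp$ is bounded.*

*(b) The mapping $K^\sharp$ is continuous on its domain.*

*(c) For each $(z,\mu)\in\operatorname{gph}K^\sharp$, we have $\operatorname{dom}DK^\sharp(z,\mu)=T_{\operatorname{dom}K}(z)$.*

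Property (b) means that the projection $\operatorname{gph}K^\sharp\to\operatorname{dom}K$ is open. In Section 4.5, we reduce the theorem to the following normal form, which we assume until then.

**Assumption 4.2.** *The polynomial $F\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ is short and nonnegative, and $\{F\le1\}$ is bounded. We write $y=(x,\lambda)$ and $\pi y:=x$, and we put $Y:=\{F=0\}$ and $X:=\pi Y$. The set $X$ lies in the closed unit ball $Z\subset\mathbb R^n$.*

### 4.1 Distances at which a point can get stuck

Suppose that a point $y\in Y$ cannot be moved within $Y$ so that $x$ approaches $z$. This is reflected by a normal to $Y$ with a small $\lambda$-component. The next lemma collects the distances $\|z-x\|$ at which such normals occur.

**Lemma 4.3.** *There are $\theta\in(0,1)$ and $S\subset Z\times(0,1)$ with the following properties.*

*(a) The set $S$ is the projection, onto the first $n+1$ coordinates, of the zero set of a nonnegative short polynomial $W\colon\mathbb R^q\to\mathbb R$, where $q\le\operatorname{poly}(s)$.*

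*(b) For each $\bar z\in Z$ and all sufficiently small $v>0$, no point of $S$ lies within distance $v^3$ of $(\bar z,v)$.*

*(c) Let $y\in Y$, $(\xi,\eta)\in N_Y(y)$, $z\in Z$, and $t:=\|z-x\|\in(0,1)$. Then $(z,t)\in\operatorname{cl}S$ holds whenever*

$$|\xi^\top(z-x)|>t^\theta\,(t\|\xi\|+\|\eta\|).\tag{4.1}$$

*Proof.* For $0<F(y)\le1$ and $t=\|z-x\|>0$, put

$$\psi(z,y):=\frac{|\nabla_xF(y)^\top(z-x)|}{t\|\nabla_xF(y)\|+\|\nabla_\lambda F(y)\|+F(y)/t}.$$

Fix $z$ and $\rho>0$. We claim that $\psi(z,y)<\rho$ whenever $t$ is small enough. Otherwise, curve selection gives an analytic curve $y(\tau)$ with $x(0)=z$ along which $\psi$ is defined and at least $\rho$ for $\tau>0$. Let $r\ge1$ be the order of vanishing of $x(\tau)-z$. Then $t=O(\tau)$ and

$$\tau x'(\tau)=r(x-z)+O(\tau t),\qquad\tau\lambda'(\tau)=O(\tau),\qquad\tau(F\circ y)'(\tau)=O(F(y)).$$

The chain rule yields

$$r\,|\nabla_xF(y)^\top(z-x)|\le O(\tau)\big(t\|\nabla_xF(y)\|+\|\nabla_\lambda F(y)\|\big)+O(t)\,F(y)/t.$$

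So $\psi=O(\tau)$, a contradiction.

Let $U_z$ consist of the pairs $(\rho,t)$ such that $\psi(z,y)\ge\rho$ for some $y$ with $\|z-x\|=t$. By the claim, $U_z$ contains no cusp. Lemma 2.1(b) therefore gives a moderate $E_0$ such that $\theta:=1/(2E_0)$ satisfies

$$\psi(z,y)<t^{2\theta}\quad\text{for all }t\text{ below a threshold depending only on }z.\tag{4.2}$$

Define

$$S:=\{(z,t)\in Z\times(0,1)\mid\exists y\colon\ 0<F(y)\le1,\ \|z-x\|=t,\ \psi(z,y)>t^\theta\}.$$

(a) Introduce variables for $t^\theta$, the norms, and the absolute value, and clear denominators. Replace each inequality $\varphi\ge0$ by $\varphi=u^2$ and each inequality $\varphi>0$ by $\varphi u^2=1$, with new variables $u$. Let $W$ be the sum of the squared residuals.

(b) Suppose that $(z,t)\in S$, with associated point $y$, lies within $v^3$ of $(\bar z,v)$. Then $t$ and $\bar t:=\|\bar z-x\|$ both equal $v(1+O(v^2))$. Replacing $z$ by $\bar z$ changes the denominator of $\psi$ by a factor $1+O(v^2)$. It changes the numerator by at most $v^3\|\nabla_xF(y)\|$, which is $O(v^2)$ times the denominator. Hence, for small $v$,

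$$\psi(\bar z,y)\ge(t^\theta-O(v^2))(1-O(v^2))>\bar t^{\,2\theta},$$

contradicting (4.2).

(c) We first show that each $\nu\in N_Y(y)$ admits $y_j\to y$ and $\kappa_j>0$ with

$$\kappa_j\nabla F(y_j)\to\nu,\qquad\kappa_jF(y_j)\to0.\tag{4.3}$$

By (V1) and a diagonal argument, we may assume that $y$ is the unique nearest point of $Y$ to $y+\rho\nu$ for some $\rho>0$. Let $y_j$ minimize $\|\cdot-y-\rho\nu\|^2+2\rho jF$ over the whole space. The minimal value is at most $\rho^2\|\nu\|^2$. This forces $y_j\to y$ and then $jF(y_j)\to0$. Stationarity gives $j\nabla F(y_j)=\nu+(y-y_j)/\rho$, so (4.3) holds.

By (4.1), the normal $\nu=(\xi,\eta)$ is nonzero. As $\nabla F$ vanishes on $Y$, we have $0<F(y_j)\le1$ for large $j$. Now (4.1) and (4.3) show $\lim_j\psi(z,y_j)>t^\theta$. Thus $(z,\|z-x_j\|)\in S$ for large $j$. ∎

### 4.2 Finitely many persistent scales

Points of the fiber of $S$ over $z$ may disappear when $z$ moves. We replace them by complex solutions of a square polynomial system, which persist.

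**Proposition 4.4.** *There are nonnegative short polynomials $R(z,c)$ and $\delta(c)$ and a moderate $E\ge4$ such that the sets*

$$\Delta(z):=\{\delta(c)\mid R(z,c)=0,\ \delta(c)>0\}$$

*have the following properties for all $z\in Z$.*

*(a) If $(z,t)\in\operatorname{cl}S$ and $0<t\le2^{-E}$, then $\Delta(z)$ meets $[t^E,t]$.*

*(b) If $0<\delta(c)\le2^{-E}$ and $R(z,c)\le\delta(c)^E$, then $\|c\|\le\delta(c)^{-E}$, and $\Delta(z)$ meets $[\delta(c)/2,2\delta(c)]$.*

*(c) The Cartesian power $\Delta(z)^{n+1}$ is disjoint from $C_{n+1}(E,2^{-E})$.*

*Proof.* **Step 1: the system.** Denote the argument of $W$ by $\zeta$ and its first $n+1$ coordinates by $\zeta'$. Choose a moderate $k$ with $2k>\max(\deg W,2)$, and put $P(\zeta):=\sum_i\zeta_i^{2k}$.

The bounded set $S$ has a finite $v^6$-net for each $v>0$. Lemma 2.1(c) thus gives a moderate $a\ge2$ such that, for $0<v\le2^{-a}$,

$$\text{each point of }\operatorname{cl}S\text{ is within }v^5\text{ of some }\zeta'\text{ with }W(\zeta)=0,\ P(\zeta)\le v^{-a}.\tag{4.4}$$

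The sublevel sets of $P$ are compact. So the same lemma gives a moderate $b$ such that, for $0<v\le2^{-b}$,

$$P(\zeta)\le v^{-a-2},\ W(\zeta)\le v^b\quad\Longrightarrow\quad\zeta\text{ is within }v^4\text{ of a zero of }W.\tag{4.5}$$

Define

$$H_0(z,v,\zeta):=W(\zeta)+v^b\Big(\sum_{i=1}^{n+1}\big(\zeta'-(z,v)\big)_i^2+v^{a+10}P(\zeta)-v^9\Big),$$

where $v$ and $\zeta$ may now be complex. The derivative $\partial H_0/\partial\zeta_i$ equals $2kv^{a+b+10}\zeta_i^{2k-1}$ plus terms of lower total degree in $\zeta$. Consequently,

$$\|\nabla_\zeta H_0(z,v,\zeta)\|\to\infty\quad\text{as }\|\zeta\|\to\infty,\tag{4.6}$$

uniformly for $z\in Z$ and $v$ in compact subsets of $\mathbb C\setminus\{0\}$. In particular, $H_0(z,v,\cdot)$ has finitely many complex critical points if $v\ne0$.

For fixed $z$, consider the real pairs $(v,\rho)$ such that $\rho$ is a critical value of $H_0(z,v,\cdot)$ on $\mathbb C^q$. By the finiteness just shown, these pairs do not fill any cusp. Lemma 2.1(b) gives a moderate $e\ge b+9$ such that, for each $z\in Z$ and all sufficiently small $v>0$, the number $v^e$ is not a critical value. With $c:=(v,\zeta)\in\mathbb C^{1+q}\cong\mathbb R^{2+2q}$, put

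$$H:=H_0-v^e,\qquad R(z,c):=|H|^2+\|\nabla_\zeta H\|^2,\qquad\delta(c):=|v|^2.$$

For fixed $z\in Z$, the values of $v$ for which $H=0$, $\nabla_\zeta H=0$ is solvable form a finite or cofinite subset of $\mathbb C$. This subset misses a real interval, so it is finite. Therefore

$$R(z,\cdot)\text{ has finitely many zeros with }v\ne0.\tag{4.7}$$

**Step 2: proof of (a).** Let $h(z,v):=\min_{\zeta\in\mathbb R^q}H(z,v,\zeta)$. By locally uniform coercivity, $h$ is continuous on $Z\times(0,1)$. If $(z,t)\in\operatorname{cl}S$ and $0<t\le2^{-a}$, then (4.4) gives $h(z,t)\le t^b(2t^{10}-t^9)<0$.

On the other hand, let $h(z,v)\le0$ and $0<v\le2^{-b}$. A minimizer $\zeta$ satisfies

$$W(\zeta)+v^b\big(\|\zeta'-(z,v)\|^2+v^{a+10}P(\zeta)\big)\le v^{b+9}+v^e\le v^{b+8}.$$

By (4.5), some point of $S$ lies within $2v^4\le v^3$ of $(z,v)$. So Lemma 4.3(b) shows that, for each $z\in Z$, we have $h(z,v)>0$ for all sufficiently small $v>0$.

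Fix $t\in(0,1)$. The relatively open sets $\{z\in Z\mid h(z,v)>0\}$ with $v\in(0,t]$ cover $Z$, and finitely many suffice. Hence, for all small $\rho>0$, each $z\in Z$ admits $v\in[\rho,t]$ with $h(z,v)>0$. This statement has three quantifier blocks. By Lemma 2.1(c), it holds with $\rho=t^{E_1}$ for a moderate $E_1\ge a$ and all $t\in(0,2^{-E_1}]$.

For such $t$ with $(z,t)\in\operatorname{cl}S$, the intermediate value theorem yields $v\in[t^{E_1},t]$ with $h(z,v)=0$. Together with a minimizer $\zeta$, this is a zero of $R(z,\cdot)$. Thus $v^2\in\Delta(z)$, and (a) holds for every $E\ge2E_1$.

**Step 3: proof of (b).** Fix $\tau\in(0,1)$. We claim that, for all small $\rho>0$, the conditions $z\in Z$, $\delta(c)=\tau$, and $R(z,c)\le\rho$ imply $\|c\|\le1/\rho$ and $\Delta(z)\cap[\tau/2,2\tau]\ne\emptyset$.

By (4.6), the pairs $(z,c)$ with $z\in Z$, $\delta(c)=\tau$, and $R(z,c)\le1$ form a compact set. This gives the first conclusion. If the second failed for arbitrarily small $\rho$, there would be counterexamples $(z_j,c_j)\to(\bar z,\bar c)$ with $R(\bar z,\bar c)=0$ and $\delta(\bar c)=\tau$. By (4.7), $\bar c$ is an isolated zero of the square holomorphic system $(H,\nabla_\zeta H)(\bar z,\cdot)$. So $R(z_j,\cdot)$ has zeros converging to $\bar c$, a contradiction. Lemma 2.1(c) turns the claim into (b).

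**Step 4: proof of (c).** By (4.7), the semialgebraic set $\{(z,u)\mid z\in Z,\ u\in\Delta(z)^{n+1}\}$ has finite fibers over $Z$. Its dimension is therefore at most $n$. Its projection to $\mathbb R^{n+1}$ is short and has empty interior, so it contains no cusp. Lemma 2.1(a) yields (c).

Finally, take $E\ge4$ at least as large as the exponents from Steps 2 to 4. ∎

### 4.3 Approximate implicit variables

Put $t_0:=1/16$ and $A:=E(E+1)+1$. We call a vector $c$ with $\delta(c)>0$ a *marker*. Its *defect* at $z\in Z$ and $t>0$ is

$$p(z,t,c):=\frac{\delta(c)}{t}+\frac{t^E}{\delta(c)}+\frac{R(z,c)}{\delta(c)^{E+1}}.$$

A marker of small defect certifies that $t$ is comparable, up to a power, to an element of $\Delta(z)$.

**Lemma 4.5.** *Let $z\in Z$ and $t\in(0,t_0^A)$.*

*(a) If $p(z,t,c)\le8$, then $t^E/8\le\delta(c)\le8t$ and $\|c\|\le t^{1-A}$. Moreover, $\Delta(z)$ meets $[\delta(c)/2,2\delta(c)]\subset[t^{E+1},16t]$.*

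*(b) If $(z,t)\in\operatorname{cl}S$, then some marker $c$ satisfies $p(z,t,c)\le2$.*

*Proof.* In (a), the bounds on $\delta(c)$ are immediate. They imply $t^{E+1}\le\delta(c)\le2^{-E}$ and hence $R(z,c)\le8\delta(c)^{E+1}\le\delta(c)^E$. So Proposition 4.4(b) applies. Assertion (b) follows from Proposition 4.4(a). ∎

**Definition 4.6.** An *atom over $z\in Z$* consists of a point $y=(x,\lambda)\in Y$ and a *level* $t\in[0,t_0^A)$ with

$$\|z-x\|\le t.\tag{4.8}$$

If $t>0$, it also contains numbers $u_1,u_2\ge0$ with $u_1+u_2=1$ and a marker $c_l$ for each $l$ with $u_l>0$. The defects $p_l:=p(z,t,c_l)$ have to satisfy

$$p_l+u_l\le8\ \text{ whenever }u_l>0,\qquad\sum_{l\colon u_l>0}u_lp_l\le6,\tag{4.9}$$

$$u_1\le p_1-p_2\ \text{ or }\ u_2\le p_2-p_1\qquad\text{if }u_1,u_2>0.\tag{4.10}$$

The second marker allows the first to be exchanged continuously. By (4.10), the worse marker loses its weight before the two become equally bad. This is why no third marker will be needed.

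We identify an atom with the vector

$$\alpha:=\big(y,\ t,\ (\omega_l,\ \omega_lc_l,\ \omega_lp_l)_{l=1,2}\big),\qquad\omega_l:=t^{2A}u_l,$$

where the $l$-th triple is zero if $t=0$ or $u_l=0$. By Lemma 4.5(a),

$$\|(\omega_l,\omega_lc_l,\omega_lp_l)\|\le10t,\qquad\omega_l\|c_l\|^2\le1.\tag{4.11}$$

An atom of positive level can follow every perturbation of $z$.

**Lemma 4.7.** *Let $\bar\alpha$ be an atom of positive level over $\bar z$. Then each $z\in Z$ close to $\bar z$ has an atom $\alpha$ with $\|\alpha-\bar\alpha\|=O(\|z-\bar z\|)$.*

*Proof.* For small $\sigma>0$, we change the data of $\bar\alpha$ by $O(\sigma)$ so that, at $\bar z$, conditions (4.8)–(4.10) hold with slack at least a fixed positive multiple of $\sigma$. The markers used will not depend on $\sigma$. All quantities involved are then uniformly Lipschitz in $z$. Taking $\sigma$ to be a large multiple of $\|z-\bar z\|$ proves the lemma.

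Below, $\gamma>0$ is a sufficiently small constant. Up to exchanging the two indices, there are four cases.

*Case 1: $u_1,u_2>0$ and $u_1\le p_1-p_2$.* Then $p_2<p_1$. By (4.9), $p_2\le6$, so $p_2+u_2<8$. Replace $(u_1,u_2,t)$ by $(u_1-\sigma,u_2+\sigma,t+\gamma\sigma)$. Condition (4.8) gains slack $\gamma\sigma$. The inequalities $p_1+u_1\le8$ and $u_1\le p_1-p_2$ gain $\sigma-O(\gamma\sigma)$. The sum in (4.9) decreases by $(p_1-p_2)\sigma-O(\gamma\sigma)$.

*Case 2: $u_1=1$ and $p_1<6$.* Only (4.8) can be active. Replace $t$ by $t+\sigma$.

*Case 3: $u_1=1$, $p_1=6$, and some marker $c'$ has $p(\bar z,t,c')\le4$.* Put $c_2:=c'$. Then $u_1<p_1-p_2$, and the deformation from Case 1 works.

*Case 4: $u_1=1$, $p_1=6$, and there is no such $c'$.* Here $p_1+u_1<8$, and Lemma 4.5(b) gives $(\bar z,t)\notin\operatorname{cl}S$.

We claim that $\partial_tp(\bar z,t,c_1)\ne0$. Otherwise, $\delta:=\delta(c_1)$ satisfies $\delta/t=Et^E/\delta$, so $(\delta/t)^2=Et^{E-1}\le1$. Then both $\delta/t$ and $t^E/\delta$ are at most $1$. Lemma 4.5(a) gives $c'$ with $R(\bar z,c')=0$ and $\delta(c')\in[\delta/2,2\delta]$. Its defect is at most $4$, which is excluded.

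If $\partial_tp<0$, replace $t$ by $t+\sigma$. If $\partial_tp>0$, replace $t$ by $t-\gamma\sigma$. This suffices unless $\partial_tp>0$ and $\|\bar z-x\|=t$.

In that remaining situation, the vector $(\bar z-x,0)$ satisfies (4.1). By Lemma 4.3(c), it does not belong to $N_Y(y)$, and hence not to $\widehat N_Y(y)$. So some $d\in T_Y(y)$ has $(\bar z-x)^\top\pi d>0$. Using (V3), we also replace $y$ by a point $y+\sigma d+o(\sigma)\in Y$. This decreases $\|\bar z-x\|$ at a linear rate. For small $\gamma$, condition (4.8) then gains linear slack as well. ∎

### 4.4 Chains of atoms

Put $B:=(A+1)^{n+1}+2$, which is moderate.

**Definition 4.8.** A *chain over $z\in Z$* is a list of atoms $\alpha_1,\dots,\alpha_k$ over $z$, with levels $t_1,\dots,t_k$ and weights $w_1,\dots,w_k>0$, such that

$$w_j\le t_{j-1}^A-t_j\qquad(j=1,\dots,k),\tag{4.12}$$

$$\sum_{j>i}w_j(t_i-t_j)\ge t_i^B\qquad(i=0,\dots,k).\tag{4.13}$$

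The definition does not restrict $k$. The construction rests on the fact that a bound holds automatically.

**Lemma 4.9.** *Every chain satisfies $1\le k\le n+1$ and $t_1>\dots>t_k=0$. A chain over $z$ exists if and only if $z\in X$.*

*Proof.* By (4.12), we have $t_j<t_{j-1}^A$. Condition (4.13) for $i=k$ gives $t_k=0$. Hence $k\ge1$, and (4.8) shows $z\in X$. Conversely, any $(z,\lambda)\in Y$ with level $0$ and weight $t_0^A$ is a chain over $z$.

Suppose that $k\ge n+2$. Then $t_1,\dots,t_{n+1}$ are positive, and Lemma 4.5(a) gives $a_j\in\Delta(z)\cap[t_j^{E+1},16t_j]$ for $j\le n+1$. We obtain $a_1\le16t_0^A\le2^{-E}$ and

$$a_{j+1}\le16t_j^A\le t_j^{E(E+1)}\le a_j^E\qquad(j\le n).$$

This contradicts Proposition 4.4(c). ∎

Let $K_0(z)$ be the set of vectors with $n+1$ blocks that arise from a chain over $z$ as follows. We write $(w_j,w_j\alpha_j)$, $j=1,\dots,k$, into $k$ distinct blocks in any order and set the other blocks to zero. Then $\operatorname{dom}K_0=X$, and $\operatorname{gph}K_0$ is bounded by (4.11).

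**Lemma 4.10.** *Let $\bar\mu\in K_0(\bar z)$, and let $\bar y=(\bar z,\bar\lambda)$ be the point in the last atom of its chain. Let $z\in X$ and $y\in Y$ be such that $t:=\|z-x\|$ satisfies $t=0$ or $(z,t)\in\operatorname{cl}S$. If $r:=\|z-\bar z\|+\|y-\bar y\|$ is small enough, then some $\mu\in K_0(z)$ satisfies $\|\mu-\bar\mu\|=O(r)$. The threshold and the constant depend only on $(\bar z,\bar\mu)$.*

*Proof.* Let the given chain have levels $t_j$ and weights $\bar w_j$, $j\le k$. Move its first $k-1$ atoms to $z$ by Lemma 4.7. Replace the last one by the atom with point $y$ and level $t\le r$. If $t>0$, equip this atom with a single marker from Lemma 4.5(b). In view of (4.11), all atoms change by $O(r)$.

To adjust the weights, regard (4.12), together with (4.13) for $i<k$, as a linear system in $w$. Its coefficients have changed by $O(r)$. Put $\ell_j:=t_{j-1}^A-t_j>0$, using the old levels. We claim that $w^*:=\ell/2$ satisfies the old system strictly. This is clear for (4.12). For (4.13), we first show that

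$$\max_{j>i}\ell_j\ge t_i^{(A+1)^{k-i}}\qquad(i<k).$$

If $t_{i+1}\le t_i^{A+1}$, then $\ell_{i+1}\ge t_i^A(1-t_i)\ge t_i^{A+1}$. Otherwise $t_{i+1}>t_i^{A+1}>0$, so $i+1<k$, and the estimate follows by downward induction. Since $t_i-t_j\ge t_i/2$ for $j>i$, the left-hand side of (4.13) at $w^*$ is at least $t_i^{B-1}/4>t_i^B$. This proves the claim.

Hence $w:=(1-\sigma)\bar w+\sigma w^*$ is positive and solves the new system if $\sigma$ is a suitable multiple of $r$. For $t=0$, we have obtained a chain over $z$.

For $t>0$, append any point $(z,\lambda')\in Y$ as an atom of level $0$ and weight $t^A$. This preserves the previous inequalities and satisfies (4.12) for $j=k+1$. Condition (4.13) holds for $i=k$ because $t^{A+1}\ge t^B$, and it is trivial for $i=k+1$. So we have a chain of length $k+1$. By Lemma 4.9, $k+1\le n+1$, which means that $\bar\mu$ has a vacant block. We store the new atom there, changing that block by $O(t^A)=O(r)$. ∎

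**Proposition 4.11.** *Let $\bar\mu\in K_0(\bar z)$.*

*(a) We have $\operatorname{dist}(\bar\mu,K_0(z))\to0$ as $z\to\bar z$ in $X$.*

*(b) For each $d\in T_X(\bar z)$, there are $\tau_j\downarrow0$ and $(z_j,\mu_j)\in\operatorname{gph}K_0$ with $(z_j-\bar z)/\tau_j\to d$ and $\|\mu_j-\bar\mu\|=O(\tau_j)$.*

*Proof.* Let $\bar y$ be as in Lemma 4.10.

(a) We argue in the spirit of Ekeland's principle. Let $y$ minimize $\|z-x\|^\theta+\|y-\bar y\|^2$ over $Y$, and put $t:=\|z-x\|$ and $\beta:=2\|y-\bar y\|/\theta$. Comparison with $\bar y$ shows that $t,\beta\to0$ as $z\to\bar z$. If $t>0$, the optimality condition multiplied by $t^{1-\theta}/\theta$ reads

$$(\xi,\eta):=\Big(\frac{z-x}{t},0\Big)-\frac2\theta\,t^{1-\theta}(y-\bar y)\in\widehat N_Y(y).$$

Here $|\xi^\top(z-x)|\ge t(1-\beta)$, while $t^\theta(t\|\xi\|+\|\eta\|)\le t\,(t^\theta(1+\beta)+\beta)$. So (4.1) holds for $z$ near $\bar z$, and $(z,t)\in\operatorname{cl}S$. Thus Lemma 4.10 applies, whether or not $t=0$.

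(b) Put $C:=T_Y(\bar y)$. If $d\in\pi C$, there are $\tau_j\downarrow0$ and $y_j\in Y$ with $\|y_j-\bar y\|=O(\tau_j)$ and $(x_j-\bar z)/\tau_j\to d$. We then apply Lemma 4.10 with $z=x_j$ and $y=y_j$.

Now let $d\notin\pi C$. We claim that there are a unit vector $(\xi,0)\in N_Y(\bar y)$ and directions $d_j\in T_X(\bar z)$ with $d_j\to d$ and $\xi^\top d_j\ne0$.

Let $b_j$ minimize $\|d-\pi b\|+\|b\|/j$ over $b\in C$, and put $\xi_j:=(d-\pi b_j)/\|d-\pi b_j\|$. The first summand is smooth near $b_j$, and the second is $1/j$-Lipschitz. So optimality gives $\operatorname{dist}((\xi_j,0),N_C(b_j))\le1/j$. Along a subsequence, $\xi_j\to\xi$, and (V2) yields $(\xi,0)\in N_Y(\bar y)$. Optimality along the ray through $b_j$ gives $\xi_j^\top\pi b_j=\|b_j\|/j\ge0$. Therefore

$$\xi_j^\top d\ge\|d-\pi b_j\|.$$

If $\xi^\top d\ne0$, take $d_j:=d$. Otherwise, this inequality shows that $d_j:=\pi b_j\in T_X(\bar z)$ converges to $d$. Moreover, $\xi^\top d_j=-\|d-d_j\|\,\xi^\top\xi_j\ne0$ for large $j$. This proves the claim.

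Since $d_j$ is tangent and $\xi^\top d_j\ne0$, we can choose $\tau_j\in(0,1/j)$ and $z_j\in X$ with

$$\Big\|\frac{z_j-\bar z}{\tau_j}-d_j\Big\|\le\frac1j,\qquad|\xi^\top(z_j-\bar z)|>\|z_j-\bar z\|^{1+\theta}.$$

Lemma 4.3(c) gives $(z_j,\|z_j-\bar z\|)\in\operatorname{cl}S$. It remains to apply Lemma 4.10 with $z=z_j$ and $y=\bar y$. ∎

### 4.5 A description of polynomial size

Further variables used to describe $K_0$ must not destroy Proposition 4.11. We therefore use only variables that are locally Lipschitz functions of $(z,\mu)$.

**Lemma 4.12.** *We have $\operatorname{gph}K_0=\{(z,\mu)\mid\Theta(z,\mu)\ge0\}$, where $\Theta$ is computed from $z$, $\mu$, and $1$ by $\operatorname{poly}(s)$ operations $+$, $-$, $\times$, and $\max$. In particular, $\operatorname{gph}K_0$ is compact.*

*Proof.* Lemma 2.1(a), applied to $\{\rho\mid\rho\|y\|\le1\ \forall y\in Y\}$, gives a moderate $L$ with $\|y\|\le2^L$ on $Y$. In this proof, $i,j\in\{1,\dots,n+1\}$ number the blocks of $\mu$. Write the $i$-th block as

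$$\big(w_i,\ \tilde y_i,\ \tilde t_i,\ (\tilde\omega_{il},\tilde c_{il},\tilde p_{il})_{l=1,2}\big).$$

We impose $\|z\|^2\le1$ and

$$0\le\tilde t_i\le w_i,\qquad\|\tilde y_i\|^2\le4^Lw_i^2,\qquad\tilde\omega_{i1}+\tilde\omega_{i2}\le w_i,$$

$$\|\tilde c_{il}\|^2\le\tilde\omega_{il},\qquad0\le\tilde p_{il}\le8\tilde\omega_{il},\qquad\tilde p_{i1}+\tilde p_{i2}\le6(\tilde\omega_{i1}+\tilde\omega_{i2}).$$

These inequalities hold on $\operatorname{gph}K_0$ by (4.9) and (4.11). They force a block to vanish if $w_i=0$ and a triple to vanish if $\tilde\omega_{il}=0$. The last one expresses the second condition in (4.9).

Next, abbreviate

$$(y_i,t_i):=\frac{(\tilde y_i,\tilde t_i)}{w_i},\qquad(c_{il},p_{il}):=\frac{(\tilde c_{il},\tilde p_{il})}{\tilde\omega_{il}},\qquad u_{il}:=\frac{\tilde\omega_{il}}{\tilde\omega_{i1}+\tilde\omega_{i2}}.$$

For all $i$, $l$, and $j\ne i$, we impose the following.

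1. We have $w_i\le0$, or all of $F(y_i)=0$, $\ \|z-x_i\|^2\le t_i^2$, $\ \tilde\omega_{i1}+\tilde\omega_{i2}=w_it_i^{2A}$, and $w_i\le t_0^A-t_i$ hold.
2. We have $\tilde\omega_{il}\le0$, or all of $8\delta(c_{il})\ge t_i^E$, $\ p_{il}=p(z,t_i,c_{il})$, and $p_{il}+u_{il}\le8$ hold.
3. We have $\tilde\omega_{i1}\le0$, or $\tilde\omega_{i2}\le0$, or $u_{i1}\le p_{i1}-p_{i2}$, or $u_{i2}\le p_{i2}-p_{i1}$.
4. We have $w_i\le0$, or $w_j\le0$, or $w_j\le t_i^A-t_j$, or $w_i\le t_j^A-t_i$.
5. We have $w_i\le0$ or $\sum_{j=1}^{n+1}\max(w_jt_i-\tilde t_j,0)\ge t_i^B$. This is also required for $i=0$, where $w_0:=1$.

Together with the initial inequalities, conditions 1 to 3 say that each nonzero block is a weighted atom over $z$ with $w_i\le t_0^A-t_i$. Once these atoms are sorted by level, condition 4 supplies the rest of (4.12), and condition 5 is (4.13). Conversely, every chain satisfies all the conditions. So they describe $\operatorname{gph}K_0$.

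Whenever the alternatives of the form $w_i\le0$ or $\tilde\omega_{il}\le0$ in a condition fail, its denominators are positive. For $\delta(c_{il})$, this is ensured by the inequality $8\delta(c_{il})\ge t_i^E$, since $\tilde\omega_{il}>0$ forces $w_i,t_i>0$. We may thus clear all denominators. Carrying numerators and denominators separately keeps the number of operations polynomial.

The result is a combination, by "and" and "or" only, of nonstrict inequalities. Replacing "and" by $\min$ and "or" by $\max$ yields $\Theta$, where $\min(a,b)=-\max(-a,-b)$. ∎

*Proof of Theorem 4.1.* Write the given constraints as $q_i(z,\lambda)\ge0$. By closedness of $\operatorname{dom}K$ and inner semicompactness, $\operatorname{dist}(0,K(z))$ is bounded on bounded subsets of $\operatorname{dom}K$. Lemma 2.1(c) thus gives a moderate $E'$ with the following property. If $z\in\operatorname{dom}K$, $0<\tau\le2^{-E'}$, and $\tau\|z\|\le1$, then some $\lambda\in K(z)$ has $\|\lambda\|\le\tau^{-E'}$.

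The map $\iota(z):=(z,1)/(1+\|z\|^2)$ is a diffeomorphism from $\mathbb R^n$ onto the sphere $\{(x,x_0)\mid\|x\|^2+x_0^2=x_0\}$ without the origin. Its inverse is $(x,x_0)\mapsto x/x_0$. Consider the system

$$\|x\|^2+x_0^2=x_0,\qquad\|\lambda'\|^2\le1,\qquad x_0^{2E'+1}\,q_i\big(x/x_0,\ (2^{E'}/x_0)^{E'}\lambda'\big)\ge0\quad\forall i.$$

The last expressions are short polynomials divisible by $x_0$. Taking $\tau=2^{-E'}x_0$ above, we see that the projection of the solution set to the variables $(x,x_0)$ is

$$X=\iota(\operatorname{dom}K)\cup\{0\}.$$

Add squared slack variables to the inequalities, and let $F$ be the sum of the squared residuals. Then Assumption 4.2 holds with $n+1$ in place of $n$.

Let $K_0$ and $\Theta$ be as constructed above, and let $\Gamma$ be the vector of all intermediate results in the computation of $\Theta$. The function $\Gamma$ is locally Lipschitz. Define

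$$K^\sharp(z):=\big\{\big(\iota(z),\ \mu,\ \Gamma(\iota(z),\mu)\big)\ \big|\ \mu\in K_0(\iota(z))\big\}.$$

The relation $(x,x_0)=\iota(z)$ is expressed by $x=x_0z$ and $x_0+z^\top x=1$. Each arithmetic operation in $\Theta$ is an equation of degree at most two. Each operation $g=\max(g',g'')$ is the complementarity condition $0\le g-g'\perp g-g''\ge0$. Finally, $\Theta\ge0$ is a sign constraint on one variable. This describes $\operatorname{gph}K^\sharp$ in the required form. Each polynomial used is obtained from the input by an explicit formula, and each exponent has polynomially many digits and is known in advance. So the system can be written down in polynomial time.

Assertion (a) follows from Lemmas 4.9 and 4.12, and (b) follows from Proposition 4.11(a).

In (c), the inclusion $\subset$ is trivial. For $d\in T_{\operatorname{dom}K}(z)$, we have $\iota'(z)d\in T_X(\iota(z))$. Apply Proposition 4.11(b) to this direction and map the resulting points back by $\iota^{-1}$. This gives points $z_j\in\operatorname{dom}K$ with $(z_j-z)/\tau_j\to d$. As $\Gamma$ is locally Lipschitz, $K^\sharp(z_j)$ contains elements within $O(\tau_j)$ of the given element of $K^\sharp(z)$. A convergent subsequence of the difference quotients shows that $d$ lies in the domain of the graphical derivative. ∎

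The original implicit variables are not lost. Undoing the scaling of $\lambda'$ in the last atom of any element of $K^\sharp(z)$ gives an element of $K(z)$.

## 5 Consequences for the model problem and the examples

Consider

$$\min_{z,\mu}\{f(z)\mid z\in M,\ (z,\mu)\in\operatorname{gph}K^\sharp\}.\tag{Q$^\sharp$}$$

The mapping $K^\sharp$ depends on neither $f$ nor $M$. In contrast to the results of [3, 12], the following statement involves only one value of the implicit variable, and that value is arbitrary.

**Corollary 5.1.** *Let Assumption 3.1 hold, and let $(z,\mu)$ be feasible for $(\mathrm Q^\sharp)$.*

*(a) The point $(z,\mu)$ is a local minimizer of $(\mathrm Q^\sharp)$ if and only if $z$ is a local minimizer of* (P). *The same holds for global minimizers.*

*(b) The point $z$ is explicitly B-stationary w.r.t. $\mu$ if and only if it is implicitly B-stationary.*

*(c) The point $z$ is explicitly S-stationary w.r.t. $\mu$ if and only if it is implicitly S-stationary.*

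*Proof.* Suppose that $z$ is not a local minimizer of (P). Then there are feasible points $z_j\to z$ with $f(z_j)<f(z)$. Theorem 4.1(b) gives $\mu_j\in K^\sharp(z_j)$ with $\mu_j\to\mu$, so $(z,\mu)$ is not a local minimizer either. The other implications in (a) follow from $\operatorname{dom}K^\sharp=\operatorname{dom}K$.

Assertion (b) is immediate from Theorem 4.1(c). The set $\widehat D^*K^\sharp(z,\mu)(0)$ is the polar of $\operatorname{dom}DK^\sharp(z,\mu)$. It therefore equals $\widehat N_{\operatorname{dom}K}(z)$, which proves (c). ∎

The corollary applies directly to the models of Sections 3.1 and 3.2. For minimizers, the data need not depend polynomially on $z$.

**Corollary 5.2.** *Let $K$ satisfy Assumption 3.1, and let $\Phi\colon\mathbb R^{n'}\to\mathbb R^n$ be continuous. Then Corollary 5.1(a) remains true with $K\circ\Phi$ and $K^\sharp\circ\Phi$ in place of $K$ and $K^\sharp$.*

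*Proof.* Both compositions have the domain $\Phi^{-1}(\operatorname{dom}K)$, and $K^\sharp\circ\Phi$ is continuous on it. Nothing else was used in the proof of Corollary 5.1(a). ∎

In particular, the conic bilevel problems of Section 3.3 have single-level reformulations of polynomial size with exactly the same local minimizers. These reformulations use only $G$ and the first derivatives of $g$ and $G$ w.r.t. $z_2$. This is consistent with the negative result of [7], which concerns the Karush–Kuhn–Tucker reformulation itself.

**Remark 5.3.** Theorem 4.1 cannot be strengthened to include the Abadie constraint qualification for complementarity constraints. Under that condition, the tangent cone to $\operatorname{gph}K^\sharp$ is a finite union of polyhedral cones. By property (c), so is $T_{\operatorname{dom}K}(z)$. This fails when $\operatorname{dom}K$ is the second-order cone in $\mathbb R^3$ and $z=0$. Thus Corollary 5.1 concerns the geometric stationarity notions of [12], and it does not assert the existence of multipliers for the constraints of $(\mathrm Q^\sharp)$.

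## 6 Concluding remarks

For polynomial models satisfying Assumption 3.1, artificial local minimizers and artificial B- and S-stationary points are not forced by the use of implicit variables. A single polynomial-time transformation removes all of them, for all objective functions at once.

Two questions remain open. First, our Lipschitz estimates are not uniform over $\operatorname{gph}K^\sharp$. We do not know whether a reformulation of polynomial size can always be Lipschitz continuous on its domain. That would be the natural route to M-stationarity and to the subregularity conditions of [12]. Second, the weights in our construction can be doubly exponentially small in the input size, so the numerical observations of [12] are unaffected. It would be valuable to identify the models that admit a well-conditioned repair.
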